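# Robust and Efficient Estimation in Polynomial Time for Linear Models with Linear Covariance Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the balanced normal linear model with $q$ regression parameters and a $k\times k$ covariance matrix that depends linearly on $l$ parameters, when an adversary may replace part of the observations. For every such structure, and for a common or Gaussian design, we construct an estimator that can be computed in polynomial time, withstands any prescribed fraction of outliers below one half, and is asymptotically equivalent to maximum likelihood on clean data. Its guarantees are governed by $m=q+l$ rather than by $k$. For a small fraction $\epsilon$ of outliers, an error of order $\epsilon\log(1/\epsilon)$ in the Fisher norm is reached with $O((m+\log\log\kappa)/\epsilon^2)$ observations, where $\kappa$ is a crude bound on the parameters. This part holds for all sub-Gaussian designs. For any fixed fraction below one half, $m^{O(1)}\log\kappa$ observations give an error bounded by a constant that depends only on that fraction. In particular, there may be far fewer subjects than measurements per subject.

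## 1 Introduction

In a balanced linear mixed effects model, each of $n$ subjects contributes $k$ measurements. Their mean depends on $q$ regression parameters, and their covariance matrix is a linear combination of $l$ known matrices. One imposes such a structure because $m=q+l$ is much smaller than $k^2$, and often smaller than $k$. It is natural to ask that the number of subjects needed, and the damage that outliers can do, be governed by $m$ as well.

The classical methods are the MINQUE of Rao [23] and the scoring algorithm of Anderson [2]. The likelihood is not concave. Zwiernik, Uhler and Richards [26] show that its maximization behaves like a convex problem once $n$ is a sufficiently large multiple of $k$. Resistant alternatives were proposed by Copt and Victoria-Feser [7], Copt and Heritier [6], and Agostinelli and Yohai [1]. For general structures, Lopuhaä, Gares and Ruiz-Gazen [21] treat S-estimators. Lopuhaä [20], our starting point, shows that MM-estimators with auxiliary scale combine a high breakdown point with high efficiency.

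These estimators leave three difficulties. They require the solution of a non-convex problem, for which no polynomial algorithm is known. Their existence and breakdown results require $n>k$, whatever the structure. Finally, their sensitivity to outliers grows with $k$ even if $m$ is fixed. For unstructured matrices this growth is discussed by Rocke [24] and Maronna and Yohai [22].

For an unstructured covariance matrix, the computational problem has been solved, beginning with Diakonikolas *et al* [9] and Lai, Rao and Vempala [19]. A small fraction $\epsilon$ of outliers permits an error of order $\epsilon\log(1/\epsilon)$ from about $k^2/\epsilon^2$ observations [5, 10]. Ivkov and Kothari [17] handle large fractions by the sum-of-squares method, with a sample size polynomial in $k$; see also [12]. These algorithms make no use of structure. The depth estimators of Chen, Gao and Ren [3] do exploit some structures, in operator norm, but are not known to be computable in polynomial time.

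We remove the three difficulties together, for every linear structure. The obstacle is that these models are in general curved exponential families. They have no sufficient statistic of dimension $m$, and the informative $m$-dimensional summary of an observation depends on the unknown covariance matrix. We therefore inflate the covariance by a large multiple of the identity, so that the summary is known, and then remove the inflation gradually. With few outliers, one robust scoring step per halving keeps track of the parameter. With nearly half of the data corrupted, such a step loses accuracy. We show that this loss is confined to a subspace of bounded dimension, which can be found from Hermite moments and then repaired.

Several tools are borrowed. Repeated preconditioning of a robust covariance estimate is due to Cheng *et al* [5]. Filtering comes from [9], and the convex program for the weights from Cheng, Diakonikolas and Ge [4]. Our analysis of that program adapts the minimax and rounding arguments of [8, 13]. Dimension reduction by Hermite tensors is used for learning halfspaces in [11], and the counting argument that permits reuse of the sample is familiar from adaptive data analysis [15].

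Section 2 describes the model and Section 3 the estimator. Sections 4 and 5 treat large and small fractions of outliers, Section 6 gives the limiting distribution, and Section 7 applies the results. The proofs are collected in Section 8.

## 2 Balanced linear models with linear covariance structures

Let $s_i=(y_i,X_i)$, $i=1,\dots,n$, be independent copies of $s=(y,X)$, where
$$
y=X\beta^*+u,\qquad u\sim N_k(0,\Sigma),\qquad \Sigma=\sum_{j=1}^l\theta_j^*L_j .
$$
The $k\times q$ matrix $X$ is independent of $u$, with $q\ge1$ and $\mathbb E X^TX$ non-singular. The $L_j$ are known, symmetric and linearly independent. Their span $\mathcal L$ is assumed to contain the identity, as in condition (V2) of [20], and is otherwise arbitrary. We write $\xi^*=(\beta^*,\Sigma)$ and $m=q+l$.

**Example 1.** Mixed effects models have $\Sigma=\sigma_0^2I+\sum_j\sigma_j^2Z_jZ_j^T$ or $\Sigma=\sigma_0^2I+ZGZ^T$. The factors may be crossed or nested, and the matrices $Z_jZ_j^T$ need not commute.

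**Example 2.** For stationary errors, $\mathcal L$ consists of the Toeplitz matrices and $l=k$. For a moving average of order $r$, one has $l=r+1$.

**Example 3.** In multivariate regression and in the location-scatter model, $\mathcal L$ consists of all symmetric matrices.

We use the following conditions, in which $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

- **(B)** A number $\kappa\ge3$ is known such that $\mathbb E\|y\|^2\le\kappa$ and $\Sigma\succeq\kappa^{-1}I$.
- **(X1)** The joint second moments of the entries of $X$ are known, and $\|a^TXb\|_{\psi_2}\le K\|a^TXb\|_{L^2}$ for all $a,b$.
- **(X2)** $X=A_0+\sum_{j=1}^px_jA_j$, where the $A_j$ are known, $0\le p\le kq$, and $x\sim N_p(0,I)$ is observed.

Condition (X2) implies (X1) with an absolute constant $K$. The case $p=0$ is the common design of [6, 7]. Condition (X1) also allows categorical covariates.

An *$\epsilon$-corruption* of the sample is obtained by replacing at most $\epsilon n$ observations by arbitrary points. Both responses and covariates may be changed, and the replacements may depend on the whole sample.

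For $V$ positive definite and $h=(b,H)\in\mathbb R^q\times\mathcal L$, the Fisher norm is
$$
\|h\|_V^2=\mathbb E\|V^{-1/2}Xb\|^2+\tfrac12\|V^{-1/2}HV^{-1/2}\|_F^2 ,
$$
with inner product $\langle\cdot,\cdot\rangle_V$. We write $V\approx_RV'$ for $R^{-1}V'\preceq V\preceq RV'$. Note that
$$
V\approx_RV'\quad\text{implies}\quad\|h\|_V\le R\|h\|_{V'} .\tag{2.1}
$$

Running time is counted in operations on real numbers, with spectral decompositions and normal random numbers available at polynomial cost. *Polynomial time* means polynomial in $\log\kappa$ and the size of the input.

## 3 Definitions

Like an MM-estimator, our estimator has three stages. It is tuned by a large fraction $\epsilon_1<1/2$ and a small fraction $\epsilon$. Put $\gamma=(1/2-\epsilon_1)/4\le1/8$.

The first stage uses the following *filter*, which takes points $f_1,\dots,f_n$ of a Euclidean space and a number $\sigma^2$. Start with weights $w_i=1$, and let $\bar f$ denote the current weighted mean. As long as $\sum_iw_i(f_i-\bar f)(f_i-\bar f)^T$ has an eigenvalue above $n\sigma^2/\gamma^2$, take a corresponding unit eigenvector $v$ and update
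$$
w_i\leftarrow w_i\Big(1-\frac{a_i}{\max_{j:w_j>0}a_j}\Big),\qquad a_i=\big(v^Tf_i-\operatorname{med}_{j\le n}v^Tf_j\big)^2 .
$$
We write $Q$ for the probability measure given by the normalized final weights.

Under (X2), the vector $z=(y,x)$ is normal, with mean and covariance
$$
\nu=\begin{pmatrix}A_0\beta^*\\0\end{pmatrix},\qquad
\Omega^*=\begin{pmatrix}\Sigma+B(\beta^*)B(\beta^*)^T&B(\beta^*)\\B(\beta^*)^T&I\end{pmatrix},
$$
where $B(\beta)=[A_1\beta,\dots,A_p\beta]$. These belong to known linear spaces $\mathcal M$ and $\mathcal K\ni I$, each of dimension at most $M=2m^2$. Condition (B) gives $\Omega^*\approx_{3\kappa^2}I$.

**STAGE 1.** Draw independent standard normal vectors $g_i\in\mathbb R^{k+p}$. Start with $t=3\kappa^2$, halve $t$ until $t\le1/(3\kappa^2)$, and end with $t=0$. For each value of $t$, perform the following round on the points $z_i+\sqrt t\,g_i$, which we again call $z_i$. A round receives a matrix $W$, initially $3\kappa^2I$, and passes a matrix $W^+$ to the next round. Linear changes of coordinates are also applied to $\mathcal M$ and $\mathcal K$.

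- **(a)** Use coordinates in which $W=I$. Filter the orthogonal projections of the $z_i$ on $\mathcal M$, and call the weighted mean $\hat\nu$. Filter the projections of the $(z_i-\hat\nu)(z_i-\hat\nu)^T$ on $\mathcal K$, and call the weighted mean $\tilde\Omega$. Truncate its eigenvalues to $[1/(2R),2R]$ to obtain $\hat\Omega$.

- **(b)** Change coordinates so that $\hat\nu=0$ and $\hat\Omega=I$. Let $(H_j)$ be a Frobenius-orthonormal basis of $\mathcal K+\mathbb RI$. Let $E$ be spanned by the eigenvectors of $\sum_jH_j^2$ with eigenvalue above $(4C_1^2)^{-2}$, and put $d=\dim E$. Project the points on $E$.

- **(c)** Filter the vectors formed by all orthonormal Hermite polynomials on $E$ of degree at most $D$, evaluated at the points. Define symmetric tensors $T_j$ by
$$
e^{-\|v\|^2/2}\,\mathbb E_Qe^{v^Tz}=\sum_{j\ge0}\frac{\langle T_j,v^{\otimes j}\rangle}{j!},\qquad v\in E.\tag{3.1}
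$$
Read $T_j$ as a $d\times d^{j-1}$ matrix. Let $U\subset E$ be spanned by the eigenvectors of $\sum_{j=1}^DT_jT_j^T$ with eigenvalue above $\tau^2$.

- **(d)** Let $\operatorname{sh}(v)$ be the length of the shortest interval containing at least half of the $v^Tz_i$. By linear programming, find a symmetric matrix $S$ on $U$, with entries bounded by $C_1$ in an orthonormal basis, such that
$$
\tfrac14\gamma\operatorname{sh}(v)^2\le v^TSv\le\gamma^{-2}\operatorname{sh}(v)^2
$$
on a net of the unit sphere of $U$. Put $W^+=S\oplus I_{U^\perp}$, with the complement taken in $\mathbb R^{k+p}$.

The outputs $\hat\nu,\tilde\Omega,W^+$ are rounded to grids as they are produced. The grids, the net, the values of $\sigma^2$, and the constants $R,R',C_1,D,\tau$ are chosen in Section 8.1.

After the last round, let $N(\hat a+\hat Bx,\hat S)$ be the conditional law of $y$ given $x$ under $N(\hat\nu,\hat\Omega)$, in the original coordinates. Let $\beta_{0,n}$ minimize $\|\hat S^{-1/2}[A_0\beta-\hat a,\,B(\beta)-\hat B]\|_F$. Let $V_{0,n}$ be any $V\in\mathcal L$ with
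$$
V\approx_{2R'}\hat S,\qquad\|\hat S^{-1/2}V\hat S^{-1/2}-I\|_F\le2R'.\tag{3.2}
$$
Put $\xi_{0,n}=(\beta_{0,n},V_{0,n})$.

**STAGE 2.** For $\xi=(\beta,V)$, $t\ge0$ and $r=y-X\beta$, define
$$
\Psi_{\xi,t}(s)=\Big((\mathbb EX^TV^{-1}X)^{-1}X^TV^{-1}r,\ \ \Pi_V(rr^T)+tI-V\Big),
$$
where $\Pi_V$ is the orthogonal projection on $\mathcal L$ for the inner product $\operatorname{tr}(V^{-1}AV^{-1}B)$. A *step at level $t$* replaces $\xi$ by $\xi+\sum_iw_i\Psi_{\xi,t}(s_i)$. To choose the weights, let
$$
\Lambda(w)=\max_{\|h\|_V=1}\sum_iw_i\langle\Psi_{\xi,t}(s_i),h\rangle_V^2 .
$$
Use $w_i=1/n$ if this gives $\Lambda(w)\le1+\epsilon\log^2(1/\epsilon)$. Otherwise, minimize the convex function $\Lambda$ to within $\epsilon$ over
$$
\mathcal W=\Big\{w:\ \sum_iw_i=1,\ \ 0\le w_i\le\frac1{(1-2\epsilon)n}\Big\}.
$$

Start with $t=500\kappa$ and $\xi=(0,tI)$. While $t>0$, do the following. Take one step at level $t$. Put $t'=t/2$ if $t>1/\kappa$, and $t'=0$ otherwise. Subtract $(t-t')I$ from $V$, and replace $t$ by $t'$. Finally take $2\lceil\log_2n\rceil$ steps at level $0$, and call the result $\xi_{1,n}=(\beta_{1,n},V_{1,n})$.

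**STAGE 3.** Let $R_0$ be the constant of Theorem 1 below. Put $\xi_n=\xi_{1,n}$ if
$$
V_{1,n}\approx_{2R_0}V_{0,n},\qquad\|\xi_{1,n}-\xi_{0,n}\|_{V_{0,n}}\le2R_0^2 .\tag{3.3}
$$
Otherwise put $\xi_n=\xi_{0,n}$. The latter choice is also made if Stage 2 exceeds its time bound or meets a matrix $V$ that is not positive definite.

A step at level $0$ with equal weights is Fisher scoring, and its covariance part is MINQUE with working matrix $V$. Stage 2 does not use Stage 1 and is an estimator in its own right. Stage 3 is a cross-check in the spirit of He and Wang [16].

## 4 Global robustness: any fraction below one half

The first theorem says that Stage 1 does not break down, in a quantitative sense that is uniform over all dimensions and structures. Throughout, $0<\delta<1$.

**Theorem 1.** *Suppose that (B) and (X2) hold, and let $\epsilon_1<1/2$. There are constants $C$ and $R_0\ge1$, depending only on $\epsilon_1$, with the following property. If*
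$$
n\ge Cm^C\log(\kappa/\delta),
$$
*then with probability at least $1-\delta$, for every $\epsilon_1$-corruption of the sample, Stage 1 runs in polynomial time and*
$$
V_{0,n}\approx_{R_0}\Sigma,\qquad\|\xi_{0,n}-\xi^*\|_\Sigma\le R_0 .
$$

The first conclusion excludes explosion and implosion. The second bounds the sum of the squared relative errors over all $k$ eigenvalues. The limit $1/2$ cannot be improved, since a sample may consist of two halves generated by distant parameters.

Theorem 4 in [20] applies to arbitrary data in general position, whereas Theorem 1 concerns corrupted normal samples. On the other hand, that result requires $n>k$, presupposes a high breakdown initial estimator, and gives no bound that is uniform in $k$. For Example 3, polynomial time at large fractions of outliers is already available from [17]. Theorem 1 replaces the dimension by the number of parameters, and it does not use sum-of-squares relaxations.

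**Remark 4.1.** We do not know whether $m^C$ can be replaced by $m$, and there is reason to doubt it. The law with mass $2/3$ at $0$ and $1/6$ at each of $\pm\sqrt3$ has the first five moments of the standard normal. Thus a third of the sample can hide a collapsed direction from all moments of order at most five. Constructions of this kind underlie the statistical query lower bounds of [14].

## 5 Local robustness: small fractions of outliers

For small fractions of outliers, the error is nearly optimal and the sample size is linear in the number of parameters.

**Theorem 2.** *Suppose that (B) and (X1) hold. There are constants $\epsilon_0>0$ and $C$, depending only on $K$, with the following property. If $0<\epsilon\le\epsilon_0$ and*
$$
n\ge C\,\frac{m+\log\log\kappa+\log(1/\delta)}{\epsilon^2},
$$
*then with probability at least $1-\delta$, for every $\epsilon$-corruption of the sample, Stage 2 runs in polynomial time and*
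$$
\|\xi_{1,n}-\xi^*\|_\Sigma\le C\epsilon\log(1/\epsilon)\le\tfrac1{20}.
$$

Near $\xi^*$, the Kullback–Leibler divergence is comparable to the squared Fisher norm. The fitted distribution is therefore within $O(\epsilon\log(1/\epsilon))$ of the true one in total variation. For the same reason, Fano's inequality and the two-point argument of [3] give the usual local minimax lower bound of order $\epsilon+\sqrt{m/n}$. Apart from the factor $\log(1/\epsilon)$ and the term $\log\log\kappa$, no estimator can improve on Theorem 2, whatever its running time.

In Example 3 we recover the rate of [5, 10]. In Example 1, order $m/\epsilon^2$ subjects suffice where those results need $k^2/\epsilon^2$. The theorem also has content without outliers. Taking $\epsilon=\epsilon_0$, it locates the parameter to constant accuracy in polynomial time from $O(m+\log\log\kappa)$ observations, while the guarantee of [26] requires $n$ of order $k$.

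**Remark 5.1.** If only the responses can be corrupted, the moments of the design need not be known. One may replace $\mathbb EX^TV^{-1}X$ by its sample version throughout Stage 2. This is verified at the end of Section 8.2.

## 6 Asymptotic normality

Protection against outliers costs nothing asymptotically at the normal model. Write $V_{1,n}=\sum_j\theta_{1,n,j}L_j$, and let $L=[\operatorname{vec}L_1,\dots,\operatorname{vec}L_l]$.

**Theorem 3.** *Suppose that (B) and (X1) hold, and that no observation is corrupted. Fix the model and $0<\epsilon\le\epsilon_0$. As $n\to\infty$,*
$$
\xi_{1,n}-\xi^*=\frac1n\sum_{i=1}^n\Psi_{\xi^*,0}(s_i)+O_P(1/n).
$$
*Consequently, $\sqrt n(\beta_{1,n}-\beta^*)$ and $\sqrt n(\theta_{1,n}-\theta^*)$ converge jointly to independent centered normal vectors with variances*
$$
(\mathbb EX^T\Sigma^{-1}X)^{-1}\qquad\text{and}\qquad2\big(L^T(\Sigma^{-1}\otimes\Sigma^{-1})L\big)^{-1}.
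$$

These are the variances of maximum likelihood. In the notation of [20], the indices $\lambda$ and $\sigma_1$ both equal one. The efficiency extends to the size of the covariance matrix, which an MM-estimator inherits from its auxiliary scale.

The three properties hold for a single estimator.

**Corollary 1.** *Suppose that (B) and (X2) hold, that $\epsilon\le\min(\epsilon_0,\epsilon_1)$, and that $n$ satisfies the bounds of Theorems 1 and 2. With probability at least $1-2\delta$, the estimator $\xi_n=(\beta_n,V_n)$ is computed in polynomial time and satisfies the following.*

1. *For every $\epsilon_1$-corruption, $V_n\approx_{2R_0^2}\Sigma$ and $\|\xi_n-\xi^*\|_\Sigma\le3R_0^3$.*
2. *For every $\epsilon$-corruption, $\|\xi_n-\xi^*\|_\Sigma\le C\epsilon\log(1/\epsilon)$.*

*Without corruption, $\xi_n$ has the limiting distribution of Theorem 3.*

## 7 Application

Let $c$ be a linear function of $(\beta,\theta)$, and let $s_c^2$ be the asymptotic variance of its maximum likelihood estimator. Theorem 2 states that
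$$
|c(\xi_{1,n})-c(\xi^*)|\le C\epsilon\log(1/\epsilon)\,s_c
$$
simultaneously for all $c$. This covers all contrasts of fixed effects and all variance components.

As an illustration, take the random intercept model, with $X=\mathbf 1$ and $\Sigma=\sigma_0^2I+\sigma_1^2\mathbf 1\mathbf 1^T$. With $\omega^2=\sigma_1^2+\sigma_0^2/k$, the three quantities
$$
\frac{|\hat\beta-\beta^*|}{\omega},\qquad\Big|\frac{\hat\omega^2}{\omega^2}-1\Big|,\qquad\sqrt{k-1}\,\Big|\frac{\hat\sigma_0^2}{\sigma_0^2}-1\Big|
$$
are $O(\epsilon\log(1/\epsilon))$, uniformly in $k$. In comparison, the gross error sensitivity of the MM-estimator for the first quantity is the index $G_1=\sup|\rho_1'|/\alpha_1$ of [20, Section 10]. Gaussian integration by parts gives $k\alpha_1=\mathbb E\,\rho_1'(\|g\|)\|g\|$ for $g\sim N_k(0,I)$. Hence $G_1\ge\sqrt k$ for every loss function $\rho_1$.

This model could also be handled by treating its two eigenspaces separately. When the matrices $Z_jZ_j^T$ do not commute, as with partially crossed factors or several kinship matrices, there are no common eigenspaces to work with. Our results hold there with the same constants.

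We have not optimized these constants, and those of Stage 1 are very large. Stage 2 is simple, as it consists of $O(\log(\kappa n))$ weighted scoring steps. Non-normal errors and unbalanced designs are not covered here.

## 8 Supplemental Material

The *clean* sample is the sample before corruption, and $\mathbb P_n$ is its empirical measure. We use the inequalities of Hoeffding, Bernstein and Vapnik–Chervonenkis in their standard forms [25]. We also use Gaussian hypercontractivity [18, Chapter 5]: a polynomial $f$ of degree $D$ in normal variables satisfies $\|f\|_{L^r}\le(r-1)^{D/2}\|f\|_{L^2}$ for $r\ge2$.

### 8.1 Proofs for Section 4

In this subsection, all constants depend only on $\gamma$. At least $(1/2+4\gamma)n$ observations are uncorrupted.

**Lemma 1.** *Suppose that there are a point $\mu$ and a set $G$ of at least $(1/2+3\gamma)n$ indices such that $\sum_{i\in G}\langle f_i-\mu,v\rangle^2\le n\sigma^2$ for all unit vectors $v$. Then the filter stops after at most $n$ updates, and for all unit $v$,*
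$$
\sum_{i\in G}w_i\ge(\tfrac12+2\gamma)n,\qquad\mathbb E_Q\langle f-\mu,v\rangle^2\le7\sigma^2/\gamma^2 .
$$

*Proof.* Every update sets a positive weight to zero. At least $3\gamma n$ points of $G$ lie weakly on each side of the median, so $(\operatorname{med}_jv^Tf_j-v^T\mu)^2\le\sigma^2/(3\gamma)$. Therefore
$$
\sum_{i\in G}a_i\le2n\sigma^2\Big(1+\frac1{3\gamma}\Big)\le\frac{n\sigma^2}\gamma .
$$
When an update is made,
$$
\sum_iw_ia_i\ge\sum_iw_i\langle f_i-\bar f,v\rangle^2>n\sigma^2/\gamma^2 .
$$
Hence at most a fraction $\gamma$ of the weight removed comes from $G$. This proves the first inequality.

At termination, the covariance matrix of $Q$ is at most $2\sigma^2\gamma^{-2}I$. Moreover,
$$
\frac n2\langle\bar f-\mu,v\rangle^2\le2\sum_{i\in G}w_i\langle f_i-\bar f,v\rangle^2+2\sum_{i\in G}\langle f_i-\mu,v\rangle^2\le\frac{2n\sigma^2}{\gamma^2}+2n\sigma^2 .
$$
Thus $\|\bar f-\mu\|^2\le5\sigma^2/\gamma^2$, and the second inequality follows. ∎

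**Lemma 2.** *Let $f\in\mathbb R^N$ be a random vector with $\mathbb E\langle f-\mu,v\rangle^2\le\sigma^2/2$ for all unit $v$. Outside an event of probability at most $3N^2\exp(-cn/N^4)$, the hypothesis of Lemma 1 holds for every $\epsilon_1$-corruption of $n$ independent copies of $f$, with a set $G$ of uncorrupted indices.*

*Proof.* Keep the clean points with $\|f_i-\mu\|^2\le N\sigma^2/\gamma$. By Markov's inequality, a point is discarded with probability at most $\gamma/2$. By Hoeffding's inequality, at most $\gamma n$ points are discarded, except with probability $e^{-cn}$. Next apply Hoeffding's inequality, with tolerance $\sigma^2/(2N)$, to each entry of $n^{-1}\sum_{\text{kept}}(f_i-\mu)(f_i-\mu)^T$. Outside an event of probability $2N^2\exp(-cn/N^4)$, this matrix is at most $\sigma^2I$. Let $G$ consist of the kept indices that are uncorrupted. ∎

Fix a level $t$ and write $\Omega=\Omega^*+tI$. The clean points at this level have law $N(\nu,\Omega)$. Call a round *regular* if the following two conditions hold.

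- Each of its three filters satisfies the hypothesis of Lemma 1, with $G$ uncorrupted and with $\mu,\sigma^2$ as chosen below.
- For every strip $\{z:a\le v^Tz\le b\}$ with $v\in E$, the proportion of clean points in the strip differs from its probability by at most $\gamma/4$.

Put
$$
R_1=2^{11}\gamma^{-3}\log(2/\gamma),\qquad R=32\gamma^{-3}R_1 .
$$

**Lemma 3.** *The remaining constants of a round can be chosen such that, if $W\approx_{2R}\Omega$ and the round is regular, then $W^+\approx_R\Omega$. Moreover, in the coordinates of step (b),*
$$
\|\nu\|\le C_1,\qquad\|\Omega-I\|_F\le C_1,\qquad\Omega\approx_{C_1}I.\tag{8.1}
$$

*Proof.* Each $\sigma^2$ will be chosen so that the moment condition of Lemma 2 holds.

*Step (a).* The projection of $z$ on $\mathcal M$ has mean $\nu$ and covariance at most $2RI$. Take $\mu=\nu$ and $\sigma^2=4R$. Lemma 1 gives $\|\hat\nu-\nu\|\le C$, also after rounding to a lattice of mesh $M^{-1/2}$ in an orthonormal basis of $\mathcal M$.

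For $H\in\mathcal K$ with $\|H\|_F=1$, the variable $(z-\hat\nu)^TH(z-\hat\nu)-\operatorname{tr}(H\Omega)$ then has second moment at most a constant. The second filter, with $\mu=\Omega$ and the same rounding, gives $\|\tilde\Omega-\Omega\|_F\le C$. Truncation of the eigenvalues is the Frobenius projection on a convex set that contains $\Omega$. So $\|\hat\Omega-\Omega\|_F\le C$ and $\hat\Omega\approx_{4R^2}\Omega$, which proves (8.1).

The constant $C_1$ is much larger than $R$. The remaining steps remove this loss.

*Step (b).* Since $\operatorname{tr}\sum_jH_j^2\le M+1$, we have $d\le16C_1^4(M+1)$. Write $\Omega-I=\sum_jc_jH_j$ with $\sum_jc_j^2\le C_1^2$. For $v\perp E$,
$$
\|(\Omega-I)v\|\le C_1\Big(\sum_j\|H_jv\|^2\Big)^{1/2}\le\frac{\|v\|}{4C_1}.
$$
Let $\Omega_E$ be the compression of $\Omega$ to $E$. Then $\Omega$ and $\Omega_E\oplus I$ differ by at most $1/(2C_1)$ in operator norm. As $\Omega\succeq C_1^{-1}I$, this gives
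$$
\Omega_E\oplus I_{E^\perp}\approx_2\Omega.\tag{8.2}
$$

*Step (c).* Let $\mathbb E_0$ denote expectation under the standard normal law on $E$. Let $\varrho$ be the density of the projected clean law with respect to it. Write $\lambda_j$ for the eigenvalues of $\Omega_E$ and $\nu_j$ for the corresponding coordinates of $\nu$. With $a=1/(2C_1)$,
$$
\log\mathbb E_0\varrho^{1+a}=\sum_j\Big\{\frac{a(1+a)\nu_j^2}{2(1+a-a\lambda_j)}-\frac a2\log\lambda_j-\frac12\log(1+a-a\lambda_j)\Big\}.
$$
The terms linear in $\lambda_j-1$ cancel, so by (8.1) the sum is bounded by a constant. By Hölder's inequality and hypercontractivity, every polynomial $f$ on $E$ of degree at most $D$ satisfies $\mathbb Ef^2\le C_2^D\,\mathbb E_0f^2$, where $C_2$ does not depend on $D\ge2$. Apply Lemma 1 with $\mu=0$ and $\sigma^2=2C_2^D$. It yields
$$
\mathbb E_Qf^2\le C_3^D\,\mathbb E_0f^2\qquad\text{whenever }\deg f\le D,\tag{8.3}
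$$
with $C_3$ independent of $D$.

We have $T_j=\mathbb E_Q\mathcal H_j(z)$, where the Hermite tensor $\mathcal H_j$ satisfies $\mathbb E_0\langle\mathcal H_j,A\rangle^2=j!\,\|A\|_F^2$ for symmetric $A$. Taking $f=\langle\mathcal H_j,T_j\rangle$ in (8.3) gives $\|T_j\|_F^2\le j!\,C_3^D$ for $j\le D$. Hence
$$
\dim U\le D\cdot D!\,C_3^D/\tau^2 ,
$$
a bound that involves neither $k$ nor $m$.

Decompose $v\in E$ as $v=v_1+v_2$, with $v_1\in U$ and $v_2\perp U$. We claim that $D$ and $\tau\le1$ can be chosen such that
$$
\Big|\mathbb E_Qe^{iv^Tz}-e^{-\|v_2\|^2/2}\,\mathbb E_Qe^{iv_1^Tz}\Big|\le\frac\gamma2\qquad\text{whenever }\|v\|^2\le C_1 .\tag{8.4}
$$
Let $Y=v^Tz$ and $Y'=v_1^Tz+\|v_2\|g$, where $z\sim Q$ and $g$ is an independent standard normal variable. By (3.1),
$$
\mathbb Ee^{sY}=e^{s^2\|v\|^2/2}\sum_j\frac{s^j}{j!}\langle T_j,v^{\otimes j}\rangle,\qquad
\mathbb Ee^{sY'}=e^{s^2\|v\|^2/2}\sum_j\frac{s^j}{j!}\langle T_j,v_1^{\otimes j}\rangle .
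$$
The definition of $U$ gives $\|T_j^Tv_2\|\le\tau\|v_2\|$ for $1\le j\le D$. By symmetry of $T_j$ and telescoping,
$$
|\langle T_j,v^{\otimes j}-v_1^{\otimes j}\rangle|\le j\tau\|v\|^j .
$$
So the moments of $Y$ and $Y'$ of order below $D$ differ by at most $C(D)\tau$. By (8.3) and Minkowski's inequality, $\mathbb E|Y|^D$ and $\mathbb E|Y'|^D$ are at most $(C_4D)^{D/2}$, with $C_4$ independent of $D$. Taylor's formula now gives
$$
|\mathbb Ee^{iY}-\mathbb Ee^{iY'}|\le eC(D)\tau+2(C_4D)^{D/2}/D! .
$$
Choose first $D$ large and then $\tau$ small. This proves (8.4).

We deduce two inequalities whose constants do not involve $C_1$. Suppose first that $v^T\Omega v=\gamma^3/2$, so that $\|v\|^2\le C_1$. By Chebyshev's inequality and regularity, at most $\gamma n$ clean points have $|v^T(z-\nu)|>\gamma$. By Lemma 1, $Q$ gives mass at least $1/2+\gamma$ to the strip $|v^T(z-\nu)|\le\gamma$. Therefore
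$$
|\mathbb E_Qe^{iv^Tz}|\ge(\tfrac12+\gamma)\cos\gamma-(\tfrac12-\gamma)\ge\gamma .
$$
Then (8.4) forces $e^{-\|v_2\|^2/2}\ge\gamma/2$. By homogeneity,
$$
\|v_2\|^2\le4\gamma^{-3}\log(2/\gamma)\,v^T\Omega v\qquad\text{for all }v\in E.\tag{8.5}
$$

For the second inequality, let $v_2\ne0$. The strip $|v_2^Tz|\le\frac14(v_2^T\Omega v_2)^{1/2}$ has probability below $1/5$, so it contains at most $n/4$ clean points. Its complement thus has $Q$-mass at least $1/4$, and
$$
\tfrac1{64}\,v_2^T\Omega v_2\le\mathbb E_Q(v_2^Tz)^2=\|v_2\|^2+\langle T_2,v_2^{\otimes2}\rangle\le2\|v_2\|^2 .
$$
It follows that
$$
v^T\Omega v\le2v_1^T\Omega v_1+256\|v_2\|^2,\qquad v_1^T\Omega v_1\le2v^T\Omega v+256\|v_2\|^2 .
$$
Together with (8.5), this shows that
$$
\Omega_U\oplus I_{E\cap U^\perp}\approx_{R_1}\Omega_E.\tag{8.6}
$$

*Step (d).* An interval containing half of the $v^Tz_i$ contains at least $4\gamma n$ clean values, so its probability is at least $3\gamma$. Conversely, an interval of probability $1-\gamma$ contains at least half of the corrupted sample. Hence
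$$
\gamma^2\,v^T\Omega v\le\operatorname{sh}(v)^2\le4\gamma^{-1}v^T\Omega v .
$$
So $\Omega_U$ is feasible for the linear program, and every solution satisfies $\gamma^3/4\le v^TSv/v^T\Omega v\le4\gamma^{-3}$ on the net. Since $\|S\|\le C_1\dim U$ and $\Omega\approx_{C_1}I$, a net of sufficiently small constant mesh gives $S\approx_{8\gamma^{-3}}\Omega_U$. In particular, the linear program has bounded size.

Combining this with (8.2) and (8.6) gives $W^+\approx_{R/2}\Omega$. The matrix $W^+$ is the identity on $E^\perp$, and its eigenvalues on $E$ lie between two positive constants. Round its entries, in a fixed orthonormal basis of $E$, to multiples of $c/d$. For small $c$ this costs at most a factor $2$. ∎

**Proof of Theorem 1.** The functions that are filtered in a round may depend on the clean sample through the earlier steps. We deal with this by counting.

A *history* is the list of rounded outputs $\hat\nu,\tilde\Omega,W^+$ up to some step. Choose all bases by a fixed rule, so that the history determines the next functions to be filtered and, where applicable, the space $E$. Call a history *admissible* if its entries obey the bounds obtained in the proof of Lemma 3. The set of admissible histories is not random. A round extends an admissible history in at most $(CM)^{2M}(Cd)^{d^2}\le\exp(CM^3)$ admissible ways, and there are $O(\log\kappa)$ rounds. So there are at most $\exp(CM^3\log\kappa)$ admissible histories.

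Fix one of them. The vectors to be filtered next have dimension at most $CM^D$, so by Lemma 2 the filter condition fails with probability at most $CM^C\exp(-cn/M^C)$. Strips in $E$ have Vapnik–Chervonenkis dimension $O(M)$, so the strip condition fails with probability at most $e^{-cn}$. By a union bound and the assumption on $n$, with probability at least $1-\delta$ these conditions hold for all admissible histories and all corruptions.

Work on this event. In the first round, $W\approx_2\Omega^*+tI$. Consecutive levels satisfy $\Omega^*+tI\approx_2\Omega^*+t'I$. By induction over the steps, using Lemma 3, the actual history is admissible, every round is regular, and every round receives a matrix $W\approx_{2R}\Omega$. In particular, (8.1) holds at $t=0$.

It remains to return to the parameters. In the coordinates $(\Sigma^{-1/2}(y-X\beta^*),x)$, the true law is $N(0,I)$. The fitted law is $N(e,I+F)$, where $\|e\|\le C$, $\|F\|_F\le C$ and $I+F\approx_CI$. In block notation,
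$$
\begin{aligned}
\Sigma^{-1/2}(\hat B-B(\beta^*))&=F_{12}(I+F_{22})^{-1},\\
\Sigma^{-1/2}(\hat a-A_0\beta^*)&=e_1-F_{12}(I+F_{22})^{-1}e_2,\\
\Sigma^{-1/2}\hat S\Sigma^{-1/2}-I&=F_{11}-F_{12}(I+F_{22})^{-1}F_{21}.
\end{aligned}
$$
All three have bounded Frobenius norm. Also $\hat S\approx_C\Sigma$, because taking Schur complements preserves the positive definite order. Since
$$
\mathbb E\|\Sigma^{-1/2}Xb\|^2=\|\Sigma^{-1/2}[A_0b,B(b)]\|_F^2,
$$
the least squares definition of $\beta_{0,n}$ gives $\|(\beta_{0,n}-\beta^*,0)\|_\Sigma\le C$.

Choose $R'$ so large that $\Sigma$ satisfies (3.2) with $R'$ in place of $2R'$. In the norm $\|\cdot\|_{\hat S}$ on $\mathcal L$, the convex set (3.2) then contains a ball of constant radius and lies in a known ball of constant radius. The ellipsoid method finds a point of it in polynomial time, and by (2.1) any such point satisfies the conclusion. Every other operation is a filter, a spectral decomposition, a sort, or a linear program of bounded size. ∎

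### 8.2 Proofs for Section 5

From here on, constants depend only on $K$, and $\epsilon_0$ is taken sufficiently small. Put
$$
\Sigma_t=\Sigma+tI,\qquad\xi_t=(\beta^*,\Sigma_t),\qquad\mathcal B_t=\{\xi:\|\xi-\xi_t\|_{\Sigma_t}\le1/20\}.
$$
For $\xi=(\beta,V)\in\mathcal B_t$, write $\eta=\|\xi-\xi_t\|_{\Sigma_t}$ and $\psi_{\xi,h}=\langle\Psi_{\xi,t},h\rangle_V$. The eigenvalues of $\Sigma_t^{-1}V$ are within $\sqrt2\,\eta$ of one, so $V\approx_{1.1}\Sigma_t$.

**Lemma 4.** *Let $\xi,\xi'\in\mathcal B_t$.*

1. *We have $\|\xi+\mathbb E\Psi_{\xi,t}-\xi_t\|_{\Sigma_t}\le\eta^2$.*
2. *If $\|h\|_{\Sigma_t},\|h'\|_{\Sigma_t}\le2$, then the sub-exponential norms satisfy $\|\psi_{\xi,h}\|_{\psi_1}\le C$ and*
$$
\|\psi_{\xi,h}-\psi_{\xi',h'}\|_{\psi_1}\le C\big(\|\xi-\xi'\|_{\Sigma_t}+\|h-h'\|_{\Sigma_t}\big).
$$
3. *If $\|h\|_V=1$, then $\mathbb E\psi_{\xi,h}^2\le1+C\eta$. If also $t=0$, then $\mathbb E\psi_{\xi,h}^2\ge1-C\eta$.*

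*Proof.* Put $\Delta=\beta^*-\beta$. Since $\Sigma\in\mathcal L$,
$$
\xi+\mathbb E\Psi_{\xi,t}-\xi_t=\big(0,\ \Pi_V\mathbb E[X\Delta\Delta^TX^T]\big).
$$
The $V$-norm of the right side is at most $2^{-1/2}\mathbb E\|V^{-1/2}X\Delta\|^2\le1.1\eta^2/\sqrt2$. Now (2.1) gives part 1.

For part 2, transform so that $\Sigma_t=I$. Then $u$ has covariance at most $I$. With $h=(b,H)$ and $A=V^{-1}HV^{-1}$,
$$
\begin{aligned}
\psi_{\xi,h}={}&(Xb)^TV^{-1}(u+X\Delta)+\tfrac12(u^TAu-\mathbb Eu^TAu)\\
&+u^TAX\Delta+\tfrac12(X\Delta)^TAX\Delta+\tfrac12\operatorname{tr}A(I-V).
\end{aligned}
$$
We use three bounds.

- By (X1) and the triangle inequality over the coordinates, $\big\|\|Xb\|^2\big\|_{\psi_1}\le K^2\,\mathbb E\|Xb\|^2$.
- For a fixed matrix $G$, the variable $u^TGXb$ is normal given $X$, with standard deviation at most $\|G\|\,\|Xb\|$. Its $\psi_1$-norm is thus at most $C\|G\|(\mathbb E\|Xb\|^2)^{1/2}$.
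- By hypercontractivity, $\|u^TAu-\mathbb Eu^TAu\|_{\psi_1}\le C\|A\|_F$.

Thus every term is a bounded multilinear function of some of $b,\Delta,V^{-1},A,I-V$. Here $V^{-1}$ is measured in operator norm, and $A$ and $I-V$ in Frobenius norm. These arguments are bounded Lipschitz functions of $(\xi,h)$, which proves part 2.

At $\xi=\xi_t$ only $(Xb)^Tu+\frac12(u^THu-\mathbb Eu^THu)$ remains. Its two terms are uncorrelated, and its variance is at most $\|h\|_{\Sigma_t}^2$, with equality if $t=0$. Part 3 follows from part 2 and $\|h\|_{\Sigma_t}=1+O(\eta)$. ∎

**Lemma 5.** *Let $f_\zeta(s)$ be continuous in $\zeta$, which ranges over a subset of a ball of constant radius in a normed space of dimension $N$. Suppose that $\|f_\zeta\|_{\psi_1}\le C$ and $\|f_\zeta-f_{\zeta'}\|_{\psi_1}\le C\|\zeta-\zeta'\|$. If $x\ge1$ and $n\ge N+x$, then with probability at least $1-e^{-x}$,*
$$
\sup_\zeta|\mathbb P_nf_\zeta-\mathbb Ef_\zeta|\le C'\sqrt{(N+x)/n}.
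$$

*Proof.* For $j\ge0$, take a $2^{-j}$-net with at most $e^{C(j+1)N}$ points, and link each of its points to a nearest point of the preceding net. Put $x_j=C''(j+1)(N+x)$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$, the deviations on the first net and along all links at each level $j$ are at most $C2^{-j}(\sqrt{x_j/n}+x_j/n)$. Sum over $j$. ∎

Choose $T=C_0\log(1/\epsilon)$, with $C_0\ge1$ so large that all variables $\psi$ in Lemma 4(2) satisfy
$$
P(|\psi|>T-1)\le\epsilon/24,\qquad\mathbb E[\psi^2;|\psi|>T]\le\epsilon .
$$
Put $T'=2T\sqrt{\log(1/\epsilon)}\le2T^2$, and let $[x]_T$ be the truncation of $x$ to $[-T,T]$. The four functions
$$
[x]_T,\qquad\min\{1,(|x|-T+1)_+\},\qquad\frac{\min(x^2,T^2)}{2T},\qquad\frac{\min(x^2,T'^2)}{2T'}
$$
are $1$-Lipschitz and vanish at zero. Stage 2 uses $O(\log\kappa)$ levels, and the balls $\mathcal B_t$ are not random. Apply Lemmas 4 and 5 with $N=2m$. By the assumption on $n$, with probability at least $1-\delta$,
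$$
\sup_{\xi\in\mathcal B_t,\ \|h\|_{\Sigma_t}\le2}|\mathbb P_n\phi(\psi_{\xi,h})-\mathbb E\phi(\psi_{\xi,h})|\le\frac\epsilon{24}\tag{8.7}
$$
for all levels $t$ and all four functions $\phi$.

**Lemma 6.** *Suppose that (8.7) holds. For every $\epsilon$-corruption, a step at level $t$ from $\xi\in\mathcal B_t$ leads to a point $\xi^+$ with*
$$
\|\xi^+-\xi_t\|_{\Sigma_t}\le\eta^2+C\sqrt\epsilon .
$$
*If $t=0$, then also $\|\xi^+-\xi^*\|_\Sigma\le\eta/2+C\epsilon T$.*

*Proof.* For $\|h\|_V=1$ and $\psi=\psi_{\xi,h}$, Lemma 4 and (8.7) give
$$
\begin{aligned}
&|\mathbb P_n[\psi]_T-\mathbb E\psi|\le2\epsilon,&&\mathbb P_n(|\psi|>T)\le\epsilon/12,\\
&\mathbb P_n\min(\psi^2,T'^2)\le1+C\eta+\epsilon T^2,\quad&&\mathbb P_n\min(\psi^2,T^2)\ge\lambda .
\end{aligned}\tag{8.8}
$$
Here we may always take $\lambda=0$, and for $t=0$ we may take $\lambda=1-C\eta-2\epsilon T$.

We first show that the chosen weights satisfy
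$$
\Lambda(w)\le1+C\eta+C\epsilon T^2 .\tag{8.9}
$$
This is clear if the equal weights pass their test. Otherwise, use orthonormal coordinates for $\langle\cdot,\cdot\rangle_V$, and write $\Psi_i$ for the clean scores and $\Psi_i'$ for the observed ones. By the minimax theorem, it suffices to find, for every $A\succeq0$ of trace one, weights in $\mathcal W$ for which $\sum_iw_i\Psi_i'^TA\Psi_i'$ obeys the bound.

Write $A=\sum_j\alpha_je_je_j^T$ with orthonormal $e_j$, and put $h=\sum_j\pm\sqrt{\alpha_j}\,e_j$ with independent random signs. This is a unit vector. The variable $x_i=\langle\Psi_i,h\rangle$ satisfies $\mathbb E_hx_i^2=\Psi_i^TA\Psi_i=:b_i$ and $\mathbb E_hx_i^4\le3b_i^2$.

If $b_i>2T^2$, the Paley–Zygmund inequality gives $P_h(|x_i|>T)\ge1/12$. By (8.8), there are at most $\epsilon n$ such indices. If $b_i\le2T^2$, Hoeffding's inequality gives
$$
b_i-\mathbb E_h\min(x_i^2,T'^2)\le\int_{T'^2}^\infty2e^{-s/(4T^2)}\,ds=8\epsilon T^2 .
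$$
Put equal weights on the uncorrupted indices with $b_i\le2T^2$. These weights belong to $\mathcal W$, and by (8.8) they give $\sum_iw_ib_i\le(1+C\eta+9\epsilon T^2)/(1-2\epsilon)$. This proves (8.9).

Now fix a unit vector $h$ and put $x_i'=\langle\Psi_i',h\rangle$. Let $G$ be the set of uncorrupted indices with $|x_i'|\le T$. Its complement has at most $2\epsilon n$ elements and weight at most $4\epsilon$. Every $w\in\mathcal W$ satisfies $\sum_i|w_i-1/n|\le8\epsilon$. So (8.8) implies
$$
\Big|\sum_{i\in G}w_ix_i'-\mathbb E\psi\Big|\le C\epsilon T,\qquad\sum_{i\in G}w_ix_i'^2\ge\lambda-C\epsilon T^2 .
$$
By (8.9) and the Cauchy–Schwarz inequality,
$$
\Big|\sum_{i\notin G}w_ix_i'\Big|\le\big\{4\epsilon\,(1-\lambda+C\eta+C\epsilon T^2)\big\}^{1/2}.
$$
Take the supremum over $h$. Then $\|\sum_iw_i\Psi_i'-\mathbb E\Psi_{\xi,t}\|_V$ is at most $C\sqrt\epsilon$ in general, and at most $C\sqrt{\epsilon\eta}+C\epsilon T$ if $t=0$. Add Lemma 4(1), and use $\eta^2\le\eta/20$ and $C\sqrt{\epsilon\eta}\le\eta/4+C^2\epsilon$. ∎

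**Proof of Theorem 2.** Work on the event (8.7). At the starting level $t=500\kappa$, condition (B) gives
$$
\|(0,tI)-\xi_t\|_{\Sigma_t}^2\le\frac\kappa t+\frac{\kappa^2}{2t^2}\le\frac1{400},
$$
so the starting point lies in $\mathcal B_t$.

Suppose that the current point lies in $\mathcal B_t$ with $t>0$. After one step, its distance to $\xi_t$ is at most $1/400+C\sqrt\epsilon$. Subtracting $(t-t')I$ moves the point and its target by the same amount. Since $\Sigma_{t'}\approx_2\Sigma_t$, the change of norm at most doubles the distance. So the new point lies in $\mathcal B_{t'}$.

By induction the algorithm reaches $\mathcal B_0$. By Lemma 6 it stays there, and each further step gives $\eta^+\le\eta/2+C\epsilon T$. After $\lceil\log_2n\rceil$ steps, and at all later steps,
$$
\eta\le1/n+2C\epsilon T\le C'\epsilon\log(1/\epsilon).
$$
There are $O(\log(\kappa n))$ steps in all. Each consists of linear algebra and the approximate minimization of a largest eigenvalue over the polytope $\mathcal W$, which the ellipsoid method performs in polynomial time. ∎

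For Remark 5.1, apply Lemma 5 also to the functions $\|V^{-1/2}Xb\|^2$. The sample and population inner products then agree up to a factor $1+O(\epsilon)$, uniformly on all $\mathcal B_t$. The functions $\psi_{\xi,h}$ do not change. Hence the bounds in Lemma 6 change by $O(\epsilon)$ only.

### 8.3 Proofs for Section 6

**Proof of Theorem 3.** The probability of (8.7) tends to one. On that event, the last $\lceil\log_2n\rceil$ steps start from points with $\eta\le C\epsilon\log(1/\epsilon)$.

The function $\Psi_{\xi,0}(s)$ is a polynomial of degree two in $s$, with coefficients that are smooth in $\xi$ on the compact set $\mathcal B_0$. By the law of large numbers and Lemma 4(3), equal weights give $\Lambda\le1+C\eta+o_P(1)$, uniformly on $\mathcal B_0$. If $\epsilon_0$ is small enough, this is below $1+\epsilon\log^2(1/\epsilon)$ in all of the last $\lceil\log_2n\rceil$ steps, with probability tending to one. These steps then use equal weights.

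Put $Z_n(\xi)=\mathbb P_n\Psi_{\xi,0}-\mathbb E\Psi_{\xi,0}$. By Lemma 4(1), each of these steps satisfies
$$
\|\xi^+-\xi^*-Z_n(\xi)\|_\Sigma\le\eta^2\le\eta/20 .
$$
Both the supremum and the Lipschitz constant of $Z_n$ on $\mathcal B_0$ are $O_P(n^{-1/2})$. Iterating the inequality gives $\eta=O_P(n^{-1/2})$ before the last step. That step therefore yields $\xi_{1,n}-\xi^*=Z_n(\xi^*)+O_P(1/n)$.

Finally, $\Psi_{\xi^*,0}$ has mean zero and, by Lemma 4(3), identity covariance for $\langle\cdot,\cdot\rangle_\Sigma$. The central limit theorem gives the stated variances. ∎

**Proof of Corollary 1.** Work on the events of Theorems 1 and 2. If Stage 3 returns $\xi_{0,n}$, part 1 is Theorem 1. If it returns $\xi_{1,n}$, then (3.3) and (2.1) give $V_n\approx_{2R_0^2}\Sigma$ and $\|\xi_n-\xi^*\|_\Sigma\le2R_0^3+R_0$.

Under an $\epsilon$-corruption, Theorem 2 gives $V_{1,n}\approx_2\Sigma$ and
$$
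\|\xi_{1,n}-\xi_{0,n}\|_{V_{0,n}}\le R_0(R_0+1/20).
$$
So (3.3) holds and $\xi_n=\xi_{1,n}$, which proves part 2. As $n\to\infty$ we may let $\delta\to0$, since the estimator does not depend on $\delta$. Hence on clean data $\xi_n=\xi_{1,n}$ with probability tending to one, and Theorem 3 applies. ∎
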